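# Periodic Flows on a Fixed Graph: Three Periods and Unit Storage Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We begin with the periodic versions of the time dependent flow problem. Traversal times are zero throughout, and all numbers are written in binary.

**Problem 1 (Periodic discrete flow problem)**
We are given a directed graph $G=(V,E)$, a source $s$, a sink $d$ and an integer $T\ge1$. Every edge has an integer rate $c_e\ge0$ and a *schedule*, which consists of an integer period $p_e\ge 1$, offset $o_e$ and length $0\le l_e\le p_e$. The edge is *on* at time $\tau$ if $(\tau-o_e)\bmod p_e<l_e$. Its capacity $C_e(\tau)$ is $c_e$ when it is on and $0$ otherwise. Every vertex $v\ne s,d$ has a storage limit $C_v\in\mathbb Z_{\ge0}\cup\{\infty\}$. We look for values $F_e(\tau)$, $\tau\in\{0,\dots,T-1\}$, solving

$$\max\ \sum_{\tau=0}^{T-1}\Big(\sum_{ud\in E}F_{ud}(\tau)-\sum_{dv\in E}F_{dv}(\tau)\Big)\tag{1}$$

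$$0\le F_e(\tau)\le C_e(\tau)\qquad\forall e,\ \forall\tau\tag{2}$$

$$0\le\sum_{x=0}^{\tau}\Big(\sum_{uv\in E}F_{uv}(x)-\sum_{vu\in E}F_{vu}(x)\Big)\le C_v\qquad\forall v\ne s,d,\ \forall\tau\tag{3}$$

**Problem 2 (Periodic continuous flow problem)**
The data are the same, $\tau$ ranges over $[0,T]$, and the sums over time become integrals.

The two problems have the same optimum $F^*$. A continuous flow can be averaged over unit intervals, and a discrete flow can be sent at constant rate on each of them.

Gyimesi [11] studies time dependent flows through the time expanded graph, with satellite and drone networks in mind. He points out that this method is not polynomial when the graph is small, $T$ is large and the capacities have few parameters. Periodic links are a basic example of this situation. We show that no other method is polynomial there either, unless P = PSPACE.

**Theorem 1**
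There is one fixed graph $G^*$ on which deciding whether $F^*\ge K$, for a given integer $K$, is PSPACE-complete. This holds even if all rates are $1$, all storage limits are $1$, and at most three distinct periods occur. Under the same restrictions, computing the throughput $\lim_{T\to\infty}F^*/T$ exactly is PSPACE-hard.

An instance of this problem consists of a constant number of integers. Neither the third period nor the finite positive storage can be given up.

**Theorem 2**
Fix any graph $G$. If at most two distinct periods occur, then for arbitrary storage limits $F^*$ can be computed in time polynomial in the input length and in $U=1+\sum_ec_e$.

**Theorem 3**
Fix any graph $G$. If all storage limits are $\infty$, or all are $0$, then $F^*$ can be computed in polynomial time for arbitrary rates and periods.

For unit rates on fixed graphs, the complexity therefore jumps from polynomial to PSPACE-complete between two and three periods. The hardness concerns exact values and exponentially large periods, and we do not try to make $G^*$ small. We do not know whether the dependence on $U$ in Theorem 2 can be made logarithmic.

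Time expansion goes back to Ford and Fulkerson [9], and the continuous model with storage to Anderson, Nash and Philpott [2]. The algorithms of [1, 7, 8, 18] are polynomial when the capacity changes or contact times are listed one by one. In our setting there are exponentially many of them.

Two hardness results are close to ours. Bläsius, Feilhauer and Westenfelder [5] prove weak NP-hardness for time dependent capacities without storage, using traversal times and a graph that grows with the input. Kamiyama [14] proves PP-hardness of bounded-cost flows over time on a fixed graph, by encoding subset sums in a rotation of the circle. His instances use both costs and traversal times. Theorem 1 uses neither.

The idea of storing a long instance in a few integers through a continued fraction is taken from Nguyen and Pak [17]. Lemma 3 below is a variant of their encoding and of the digit extraction in [12].

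# 2 Cuts and storage limits

This section recalls the cut formula and derives the upper bounds that follow from it directly.

## 2.1 Time expanded graph

The time expanded graph has a copy of $G$ for every step $\tau$, with capacities $C_e(\tau)$. An edge of capacity $C_v$ leads from each copy of $v$ to the next. The copies of $s$ are the sources and the copies of $d$ are the sinks.

Flow left in storage at the end can be cancelled, so $F^*$ is the maximum static flow value in this graph [9, 11]. In particular, some optimal flow is integral and decomposes into unit paths.

Call $S\subseteq V$ a *side* if $s\in S$ and $d\notin S$. Let $c_\tau(S)$ be the capacity leaving $S$ at time $\tau$, and let $D[S,S']=\sum_{v\in S\setminus S'}C_v$. The maximum flow–minimum cut theorem gives

$$F^*=\min_{S_0,\dots,S_{T-1}}\Big(\sum_{\tau=0}^{T-1}c_\tau(S_\tau)+\sum_{\tau=0}^{T-2}D[S_\tau,S_{\tau+1}]\Big).\tag{4}$$

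To certify $F^*<K$, we can guess the sides one at a time and keep only $\tau$, the current side and the running cost. By Savitch's theorem, the decision problem is in PSPACE.

## 2.2 Unlimited and zero storage

*Proof of Theorem 3.*

- **Unlimited storage.** In a cut of finite cost, each vertex $v$ enters the side at a time $t_v\in\{0,\dots,T\}$ and never leaves. Here $t_s=0$ and $t_d=T$. With $\hat C_e(t)=\sum_{0\le\tau<t}C_e(\tau)$, the cost is
$$\sum_{uv\in E}\max\big(0,\ \hat C_{uv}(t_v)-\hat C_{uv}(t_u)\big).$$
If $t-o_e=ap_e+b$ with $0\le b<p_e$, then $\hat C_e(t)$ equals $c_e(al_e+\min(b,l_e))$ up to an additive constant. Introduce such integer variables $a,b$ for both ends of every edge, and enumerate which term attains each maximum and minimum. This leaves constantly many integer linear programs of constant dimension, which are solvable in polynomial time [15].

- **Zero storage.** Now $F^*$ is the sum of the static maximum flow values of the individual steps. It suffices to count, for each $E'\subseteq E$, the steps in which exactly the edges of $E'$ are on. With one quotient variable per edge, this is the number of integer points in a rational polytope of constant dimension. It is computable in polynomial time [4]. $\square$

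# 3 Three period problem

In this section we prove the hardness part of Theorem 1. We first encode a computation in the order in which a few arithmetic progressions interleave. We then reproduce that order with three periods and force a unit of flow to read it.

## 3.1 Definitions

We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer. All automata are finite and deterministic.

**Definition 1.** Take $k$ pairwise disjoint, nonempty, finite arithmetic progressions of positive integers, each given by its first term, difference and length. Their *merge* is the word over $\{1,\dots,k\}$ obtained by sorting the union and replacing each number by the index of its progression.

For example, the merge of $\{2,5,8\}$ and $\{3,7\}$ is $12121$.

**Theorem 4**
There are a fixed $k$ and a fixed automaton $\mathcal A$ such that it is PSPACE-hard to decide whether $\mathcal A$ accepts the merge of $k$ given progressions.

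We start from a theorem of Cai and Furst [6], which builds on Barrington [3]. For every language in PSPACE there is a polynomial time function that assigns a map of $\{1,\dots,5\}$ into itself to each input and each value of a counter with polynomially many bits. The input belongs to the language exactly when the composition of these maps, in counter order, fixes $1$.

Encoding each map by 16 bits gives the form we use.

**Fact.** There is a fixed automaton $\mathcal A_0$ for which the following is PSPACE-hard: given a Boolean circuit $\Gamma$ with $n$ inputs, decide whether $\mathcal A_0$ accepts $\Gamma(0)\Gamma(1)\cdots\Gamma(2^n-1)$.

## 3.2 A lattice

The following lattice is used twice, first for the circuit and then for the periods. For integers $m\ge1$ and $M\ge6$, put

$$u_0=0,\quad u_1=1,\quad u_{i+1}=Mu_i-u_{i-1},\qquad q=u_{m+1},\quad r=u_m,$$

$$\Lambda=\{(x,y)\in\mathbb Z^2: y\equiv rx \pmod q\},\qquad P_i=(X_i,Y_i)=(u_i,u_{m+1-i})\quad(0\le i\le m+1).$$

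We have $\gcd(r,q)=1$ and $M\le q\le M^m$. Since $u_{i+1}\ge(M-1)u_i$,

$$\sum_{j<i}X_j\le\frac{X_i}{M-2},\qquad\sum_{j>i}Y_j\le\frac{Y_i}{M-2}.\tag{5}$$

The points $P_0=(0,q)$ and $P_1=(1,r)$ form a basis of $\Lambda$, and $P_{i+1}=MP_i-P_{i-1}$. Hence every pair $P_i,P_{i+1}$ is a basis, with $X_{i+1}Y_i-X_iY_{i+1}=q$. The coefficients in $(x,y)=\lambda P_i+\mu P_{i+1}$ are

$$\lambda=\frac{X_{i+1}y-Y_{i+1}x}{q},\qquad\mu=\frac{Y_ix-X_iy}{q}.\tag{6}$$

For $1\le i\le m$ we get $q=X_iY_i\,(M-X_{i-1}/X_i-Y_{i+1}/Y_i)$, so

$$\frac qM\le X_iY_i\le\frac q{M-1}.\tag{7}$$

The upper bound also holds for $i=0$ and $i=m+1$.

**Lemma 1**

(a) Let $1\le i\le m$ and let $1\le h\le M-2$ be an integer. Then $hX_i,hY_i<q$, and the points of $\Lambda$ in $[0,hX_i)\times[0,hY_i)$ are $0,P_i,\dots,(h-1)P_i$.

(b) Among the nonzero points of $\Lambda$ with nonnegative coordinates, the coordinatewise minimal ones are $P_0,\dots,P_{m+1}$.

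(c) For $0\le i\le m$, the only point of $\Lambda$ with $|x|\le X_{i+1}/4$ and $|y|\le Y_i/4$ is $0$.

*Proof.* (a) By (7), $hX_iY_i<q$. For a point of the box, both $Y_ix$ and $X_iy$ therefore lie in $[0,q)$, so the integer $\mu$ in (6) is $0$.

(b) The cones spanned by consecutive $P_i$ cover the quadrant. So every lattice point in the quadrant is a nonnegative integer combination of two consecutive $P_i$. The $P_i$ themselves are pairwise incomparable.

(c) We have $X_{i+1}Y_i=q+X_iY_{i+1}\le2q$. Now (6) and (7) give $|\lambda|,|\mu|\le3/4$. $\square$

**Lemma 2**
Given rationals $\gamma_1,\dots,\gamma_m\in[0,1]$ and an integer $N\ge1$, one can compute in polynomial time an $M\ge N+5$ and an integer $g$ coprime to $q$ such that
$$\|gX_j/q-\gamma_j\|\le1/N\qquad(1\le j\le m).$$

*Proof.* For a given $M$, let $k_i=\lfloor M\gamma_i\rfloor$ and $g=\rho+\sum_{i=1}^mk_iY_i$. Here $\rho\ge0$ is the least integer that makes $g$ coprime to $q$. Both $Y_iX_j$ and $X_iY_j$ are congruent to $rX_iX_j$, so

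$$gX_j\equiv k_jX_jY_j+\Big(\sum_{i>j}k_iX_jY_i+\sum_{i<j}k_iX_iY_j\Big)+\rho X_j\pmod q.$$

Divide by $q$. By (7), the first term is then within $1/(M-1)$ of $\gamma_j$. By (5) and (7), the second is at most $3/(M-1)$ and the third is at most $\rho/(M-1)$. The total error is at most $(4+\rho)/(M-1)$.

By Iwaniec's theorem [13], there is an absolute constant $c$ such that any $c\log^2q$ consecutive integers include one coprime to $q$. Thus $\rho=O(m^2\log^2M)$, and $\rho$ can be found by trial. Start with $M=N+5$ and double $M$ until $(4+\rho)N\le M-1$. $\square$

## 3.3 From circuits to progressions

**Definition 2.** A *test* on an integer vector $x$ is a condition $(\langle a,x\rangle+b)\bmod\nu<l$ with integer parameters and $0<l<\nu$.

Membership in $\Lambda$ is a test. On a bounded range, a linear inequality $\langle a,x\rangle+b\ge0$ is also a test: take $l$ large and $\nu=2l$.

**Lemma 3**
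There is a fixed Boolean formula $\Psi$ with the following property. From a circuit $\Gamma$ with $n$ inputs, one can compute in polynomial time an integer $q\ge2^n$ and, for each argument of $\Psi$, a test on $(z,P,Z,Z',Q,R)$, such that for $0\le z<2^n$

$$\Gamma(z)=1\iff\exists P\ \forall Z\ \exists Z',Q,R:\ \Psi.\tag{8}$$

The five quantified points range over $\{0,\dots,q\}^2$.

*Proof.*

- **Subset sums.** This step is standard (compare [14]). Assume that $\Gamma$ consists of NAND gates. A bit $b_3$ is the NAND of $b_1,b_2$ exactly when $b_1+b_2+2b_3+b_4=3$ for some bit $b_4$. Write this equation for every gate, and one more saying that the output is $1$. All left sides lie in $[0,5]$.

  Multiply the $j$-th equation by $2^n6^j$, and add them all to the equation saying that the input bits represent $z$. No carries occur. We obtain nonnegative integers $a_0,\dots,a_m$ such that
  $$\Gamma(z)=1\iff\sum_{i=1}^ma_ib_i=z+a_0\ \text{ for some }b\in\{0,1\}^m.$$

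  Let $A=1+2^n+\sum_{i=0}^ma_i$. Apply Lemma 2 with $\gamma_i=a_i/A$ and $N=3Am$. Then $q\ge M>2^n$. Write $x(P),y(P)$ for the coordinates of a point $P$. For $P=\sum_{i=1}^m b_iP_i$, the number $g\,x(P)/q$ is within $1/(3A)$ of $\sum a_ib_i/A$ modulo $1$. Hence $\sum a_ib_i=z+a_0$ exactly when
  $$\Big\|\frac{g\,x(P)}q-\frac{z+a_0}A\Big\|\le\frac1{3A}.\tag{9}$$
  This is a test with modulus $3Aq$.

- **Recognizing the sums.** We claim that $P\in\{0,\dots,q\}^2$ has the form $\sum_{i=1}^mb_iP_i$ with bits $b_i$ exactly when two conditions hold:

  (i) $P\in\Lambda$ and $x(P),y(P)\le q/4$.

  (ii) For each $Z\in\{P_1,\dots,P_m\}$ there are $Q,R\in\{0,\dots,q\}^2$ with
  $$Q,R\in\Lambda,\quad P-Q-R\in\{0,Z\},\quad4x(Q)\le x(Z),\quad4y(R)\le y(Z).\tag{10}$$

  If $P$ is such a sum, then (5) gives (i). For $Z=P_i$ it also gives (10), with $Q=\sum_{j<i}b_jP_j$ and $R=\sum_{j>i}b_jP_j$.

  Conversely, (ii) gives decompositions $P=Q_i+b_iP_i+R_i$ for $1\le i\le m$. Put $(Q_0,b_0,R_0)=(0,0,P)$ and $(Q_{m+1},b_{m+1},R_{m+1})=(P,0,0)$. By (i), these satisfy (10) for $Z=P_0$ and $Z=P_{m+1}$. For $0\le i\le m$ consider the lattice point
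  $$\Delta=Q_{i+1}-Q_i-b_iP_i=R_i-R_{i+1}-b_{i+1}P_{i+1}.$$
  The first expression gives $-5X_i/4\le x(\Delta)\le X_{i+1}/4$. The second gives $-5Y_{i+1}/4\le y(\Delta)\le Y_i/4$. Since $M-1\ge5$, Lemma 1(c) yields $\Delta=0$. Summing over $i$ gives $P=\sum b_iP_i$.

- **The formula.** Let $\Psi$ require (i), (9), and at least one of the following four conditions: $Z\notin\Lambda$; a coordinate of $Z$ is $0$; $Z'\in\Lambda\setminus\{0,Z\}$ and $Z'\le Z$; condition (10).

  By Lemma 1(b), one of the first three can be satisfied exactly when $Z\notin\{P_1,\dots,P_m\}$. This proves (8). The shape of $\Psi$ does not depend on $\Gamma$. $\square$

*Proof of Theorem 4.* Apply Lemma 3 to the circuit in the Fact. Name the ten quantified integers $x_0,\dots,x_9$, from the innermost to the outermost, and put $x_{10}=z$. Choose an integer $B$ larger than $22q\nu$ for every modulus $\nu$ of a test. We let a counter $t=\sum_ix_iB^i$ run from $0$ to $t_{\max}=2^nB^{10}-1$, so the variables are its digits in base $B$.

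- **Waves.** Call a condition $\{\alpha t+\beta\}<\lambda$ with rational parameters and $0<\lambda<1$ a *wave*. The conditions $x_i\le q$ and $x_i=B-1$ are the waves
  $$\{t/B^{i+1}\}<(q+1)/B\qquad\text{and}\qquad\{t/B^{i+1}+1/B\}<1/B.$$

  For a test with parameters $a,b,\nu,l$, put $\alpha=\sum_{i=0}^{10}\lfloor B\{a_i/\nu\}\rfloor B^{-i-1}$. Then $\|B^i\alpha-a_i/\nu\|\le1/B$. If all digits of $t$ are at most $q$, it follows that
  $$\|\alpha t-\langle a,x\rangle/\nu\|\le11q/B<1/(2\nu).$$
  For such $t$, the test is therefore equivalent to the wave $\{\alpha t+(b+\frac12)/\nu\}<l/\nu$. In total we have a fixed number of waves.

- **Evaluating the quantifiers.** An automaton that receives the values of these waves for $t=0,\dots,t_{\max}$ can simulate $\mathcal A_0$ on $\Gamma(0)\cdots\Gamma(2^n-1)$. It keeps one bit for each of the ten quantifiers, initially false for $\exists$ and true for $\forall$. For each $t$, it evaluates $\Psi$ on the waves and passes the result to level $0$.

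  When level $i\le 9$ receives a value and $x_i\le q$, it combines the value with its bit, by OR for $\exists$ and by AND for $\forall$. If $x_i>q$, it discards the value. If $x_i=B-1$, it then passes its bit to level $i+1$ and resets it. Values involving a digit larger than $q$ are thus discarded. By (8), level $10$ receives $\Gamma(0),\Gamma(1),\dots$ in order, and it feeds them to $\mathcal A_0$.

- **Progressions.** Adding $1$ to $\alpha$ does not change a wave at integer times, so assume $\alpha\ge1$. For real $t$, the wave becomes true at the times $(j-\beta)/\alpha$ and false at the times $(j+\lambda-\beta)/\alpha$, $j\in\mathbb Z$. Restrict these two progressions to $[-1,t_{\max}]$. Each has a term in $[-1,0]$. Take the two progressions of every wave and, as the last one, $0,1,\dots,t_{\max}$. Let $k$ be their number.

  Add $1$ to all terms, multiply by $k$ times a common denominator, and add $j$ to the terms of the $j$-th progression. The progressions become disjoint sets of positive integers. Their order is preserved, with ties broken by index.

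  While reading the merge, $\mathcal A$ remembers the last switch of each wave. At each letter $k$ it therefore knows the values of all waves at the current integer $t$, and it performs one step of the simulation. $\square$

## 3.4 From progressions to three periods

Given a period $p_0$, *round* $t$ consists of the times $tp_0+\varphi$ with $0\le\varphi<p_0$. We call $tp_0+\varphi$ its *step* $\varphi$. The next lemma shows that two further periods can imitate any number of progressions.

**Lemma 4**
Given $m$ progressions as in Definition 1, one can compute in polynomial time an integer $q$, periods $p_0\ge6,p_1,p_2$ dividing $qp_0$, and for each $j\le m$ one schedule of period $p_1$ and one of period $p_2$, with the following properties.

(a) Each schedule is constant during steps $0,\dots,5$ of every round.

(b) Say that a round has *type* $j$ if both schedules of $j$ are on in its step $0$. Every round has at most one type. The types that occur in rounds $0,\dots,q-1$, read in order, spell the merge.

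*Proof.* Write the $j$-th progression as $\{a_j+u\delta_j:0\le u<h_j\}$, and let $H$ be an integer larger than all terms and differences. Apply Lemma 2 with $\gamma_j=\delta_j/H$ and $N=4H^2$. Put

$$g_1=g^{-1}\bmod q,\qquad g_2=rg_1\bmod q,\qquad t_j=\lfloor qa_j/H\rfloor,$$

$$p_0=6g_1g_2,\qquad p_1=6g_2q,\qquad p_2=6g_1q.$$

Both $g_1$ and $g_2$ are positive, because they are coprime to $q$. The two schedules of $j$ have offset $t_jp_0$, and their lengths are $6g_2h_jX_j$ and $6g_1h_jY_j$.

For a round $t$, let $x=g_1(t-t_j)\bmod q$ and $y=g_2(t-t_j)\bmod q$. For $\tau=tp_0+\varphi$ with $0\le\varphi\le5$,

$$(\tau-t_jp_0)\bmod p_1=6g_2x+\varphi,\qquad(\tau-t_jp_0)\bmod p_2=6g_1y+\varphi.$$

So the first schedule is on exactly when $x<h_jX_j$, and the second exactly when $y<h_jY_j$. This proves (a).

The map $t\mapsto(x,y)$ is a bijection from $\{0,\dots,q-1\}$ to $\Lambda\cap[0,q)^2$, with inverse $t\equiv t_j+gx\pmod q$. By Lemma 1(a), the rounds of type $j$ are

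$$t(j,u)=(t_j+ugX_j)\bmod q,\qquad0\le u<h_j.$$

Lemma 2 gives

$$\Big\|\frac{t(j,u)}q-\frac{a_j+u\delta_j}H\Big\|\le\frac1q+\frac uN<\frac1{2H}.$$

The numbers $(a_j+u\delta_j)/H$ are distinct multiples of $1/H$ in $[1/H,1-1/H]$. The rounds $t(j,u)$ are therefore distinct and come in the same order as these numbers. $\square$

## 3.5 The graph

One unit of flow will carry the state of $\mathcal A$. To keep this unit from waiting, the source regularly offers other units that need the same storage.

*Proof of Theorem 1.* Membership in PSPACE was shown in Section 2.1. For hardness, take an instance of Theorem 4. Shift the progressions by $1$ and add two one-element progressions, *start* before all terms and *end* after them. Apply Lemma 4 with $m=k+2$, and call the $2m$ resulting schedules *signals*. A pattern $\sigma\in\{0,1\}^{2m}$ of signal values has type $j$ if $j$ is the only index whose two signals are both on.

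Let $\Omega$ be the state set of $\mathcal A$, and take two more symbols, $\mathrm{new}$ and $\mathrm{acc}$. Define a partial map $\delta$ as follows.

- $\delta(\mathrm{new},\sigma)$ is the initial state of $\mathcal A$ if $\sigma$ has type *start*, and $\mathrm{new}$ otherwise.
- For $z\in\Omega$, $\delta(z,\sigma)=z$ if $\sigma$ has no type.
- For $z\in\Omega$, $\delta(z,\sigma)$ is the successor of $z$ under the letter $j$ if $\sigma$ has type $j\le k$.
- For an accepting $z\in\Omega$, $\delta(z,\sigma)=\mathrm{acc}$ if $\sigma$ has type *end*.

Besides $s$ and $d$, the graph $G^*$ has vertices $v_z$ for $z\in\Omega\cup\{\mathrm{new}\}$ and $v'_z$ for $z\in\Omega\cup\{\mathrm{new},\mathrm{acc}\}$.

Whenever $\delta(z,\sigma)$ is defined, we add a path of $2m+2$ edges from $v_z$ to $v'_{\delta(z,\sigma)}$ with its own inner vertices. Its $i$-th middle edge follows signal $i$ if $\sigma_i=1$, and the complement of signal $i$ otherwise. The complement of a schedule is a schedule with the same period.

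Let $I$ consist of the vertices $v_z$ and all inner vertices of the paths. All edges other than the middle ones have period $p_0$. They are on only in the following steps.

| Step | Edges |
|---|---|
| 0 | $s\to v_{\mathrm{new}}$, and the first and last edge of every path |
| 1 | $s\to v$ for $v\in I$ |
| 2 | $v\to d$ for $v\in I$ |
| 3 | $v'_z\to v_z$ for $z\in\Omega$, and $v'_{\mathrm{new}}\to d$, $v'_{\mathrm{acc}}\to d$ |
| 4 | $s\to v'_z$ for $z\in\Omega$ |
| 5 | $v'_z\to d$ for $z\in\Omega$ |

All rates and storage limits are $1$. The graph depends only on $\mathcal A$ and $k$. Let $T=qp_0$ and $K=q(1+|I|+|\Omega|)$. Then $K$ is the total capacity leaving $s$ up to time $T$. We show that $F^*=K$ exactly when $\mathcal A$ accepts the merge.

- **Suppose that $\mathcal A$ accepts.** Each unit offered in step 1 or 4 waits one step and goes to $d$. The unit offered in step 0 follows the path of the current pattern. Except in the *start* round, it reaches $v'_{\mathrm{new}}$ and goes to $d$ in step 3.

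  The unit offered in step 0 of the *start* round follows the run of $\mathcal A$. In each round it crosses a path in step 0 and returns from $v'_z$ to $v_z$ in step 3. In the *end* round it reaches $v'_{\mathrm{acc}}$ and then $d$. It is outside $I$ after step 1 and outside the vertices $v'_z$ after step 4. No storage limit is exceeded, so $F^*=K$.

- **Suppose that $F^*=K$.** Take an integral optimal flow, decomposed into unit paths. Every edge leaving $s$ is saturated. In step 1 of any round, $|I|$ units enter $I$ and none can leave, so $I$ is empty after step 0. In the same way, step 4 shows that each $v'_z$ with $z\in\Omega$ is empty after step 3.

  Follow the unit that enters $v_{\mathrm{new}}$ in step 0 of the *start* round. Whenever it is at some $v_z$ in step 0, it must leave $I$ in that step. Only the path of the current pattern $\sigma$ can be open along its whole length. So $\delta(z,\sigma)$ is defined, and the unit reaches $v'_{\delta(z,\sigma)}$.

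  If $\delta(z,\sigma)\in\Omega$, the unit cannot move before step 3, and in step 3 it must move to $v_{\delta(z,\sigma)}$. No edge leaves that vertex before step 0 of the next round. By Lemma 4, the unit thus follows the run of $\mathcal A$ on the merge. Since $\delta$ must also be defined in the *end* round, the run is accepting.

All schedules repeat after $qp_0$ steps, and both arguments apply to each repetition separately. For $T=jqp_0$, we get $F^*=jK$ if $\mathcal A$ accepts. Otherwise an integral flow misses at least one offered unit in each repetition, so $F^*\le j(K-1)$. This proves the statement about throughput. $\square$

**Remark.** The general model of [11] also lets storage limits vary with time. In that model it is PSPACE-hard even to decide whether $F^*>0$, on a fixed graph with three periods. Omit rows 1, 2, 4 and 5 of the table and the edge $v'_{\mathrm{new}}\to d$. Set the storage limit to $0$ on $I$ after step 0, and on the vertices $v'_z$ after step 3. For $T=qp_0$, the same argument gives $F^*=1$ if $\mathcal A$ accepts and $F^*=0$ otherwise.

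# 4 Two period problem

In this section we prove Theorem 2 by running Euclid's algorithm on matrices of cut costs. The costs depend on the exact lengths of the overlaps between schedules, so the matrices are piecewise linear functions of a phase. The main task is to show that they have few pieces. Constants in $O(\cdot)$ may depend on $G$.

## 4.1 Definitions

Let the periods be $p\ge p'$, and call their edges *long* and *short*. If there is only one period, put $p'=p$ and call all edges long. Replace infinite storage limits by $UT$, which does not change (4).

Matrices are indexed by the $w=2^{|V|-2}$ sides. They are multiplied by the rule
$$(A\otimes B)[S,S']=\min_R\,(A[S,R]+B[R,S']).$$

**Definition 3.** For a real phase $x$, give long edges the capacity $C_e(x+\tau)$ and short edges the capacity $C_e(\tau)$. A *cut* on $[0,Np']$ is a side that changes finitely often at real times, including possibly the endpoints. It pays the integral of the capacity leaving it, and $D[R,R']$ for each change from $R$ to $R'$. Let $W_N(x)[S,S']$ be the least cost of a cut that starts as $S$ and ends as $S'$.

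The switching times of long edges are *long events*. The switching times of short edges and the multiples of $p'$ are *short events*.

Between consecutive events, we may replace a cut by the side of least capacity that it visits there. This does not increase the cost, since $D$ satisfies the triangle inequality. So some optimal cut changes only at events. The function $W_N$ has period $p$, and

$$W_{N+N'}(x)=W_N(x)\otimes W_{N'}(x+Np').\tag{11}$$

For $x=0$ all events are integers. By (4), $F^*$ is the least entry of $W_{\lfloor T/p'\rfloor}(0)\otimes W'$, where $W'$ is the corresponding matrix for the last $T\bmod p'$ time units. The matrices $W'$ and $W_1(x)$ involve $O(1)$ events and can be evaluated directly. It remains to compute $W_N(0)$ for a given $N\ge1$.

## 4.2 Number of breakpoints

**Lemma 5**
Every entry $f$ of $W_N$ is continuous and piecewise linear, with $O(UN)$ breakpoints modulo $p$.

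*Proof.* The cost of a fixed cut is Lipschitz in $x$, with a constant independent of the cut. So $f$ is continuous.

Let $\kappa(x)$ count the short events in $[0,Np']$ that coincide with a long event. There are $O(N)$ short events, and each is counted for $O(1)$ values of $x$ modulo $p$. Hence $\sum_x\kappa(x)=O(N)$.

On an interval where $\kappa=0$, the order of the events is fixed, and the gaps between them are affine in $x$ with slopes $0,\pm1$. There $f$ is a minimum of finitely many affine functions with integer slopes, so it is concave.

Now let $\kappa(x)>0$, and take an optimal cut for $x$ that changes only at events. For small $h>0$, adapt it to $x+h$ and to $x-h$ as follows. Changes at non-coinciding long events move with these events, and all other changes stay in place. Each non-coinciding long event alters the two costs by opposite amounts. Each coincidence alters each cost by at most $Uh$. Therefore

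$$f(x+h)+f(x-h)-2f(x)\le2U\kappa(x)h.$$

The upward jumps of the slope thus total $O(UN)$ over one period. By periodicity, the downward jumps have the same total. Every jump is a nonzero integer, and the bound follows. $\square$

Lemma 5 allows the breakpoints to be concentrated in a short interval. The next lemma excludes this.

**Lemma 6**
Let $J$ be an interval whose translates $J+jp'$, $0\le j<N$, are pairwise disjoint modulo $p$. Then $W_N$ has $O(U(\log_2 2N)^{c})$ breakpoints in $J$, where $c$ depends only on $G$.

*Proof.* Let $\lambda=\lceil\log_2N\rceil+1$, and choose $o$ uniformly from $\{0,\dots,2^{\lambda-1}-1\}$. A *block* is an integer interval $[j,j+2^i)\subseteq[0,N)$ with $i<\lambda$ and $j\equiv o\pmod{2^i}$. Its *weight* is the number of breakpoints of $W_{2^i}$ in $J+jp'$.

For a fixed $i$, these numbers sum to $O(U2^i)$ over all $0\le j<N$, by disjointness and Lemma 5. Each $j$ starts a block of size $2^i$ with probability at most $2^{-i}$. So for some $o$, all blocks together have weight $O(U\lambda)$.

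The maximal blocks partition $[0,N)$, with at most two of each size. By (11), $J$ splits into $O(U\lambda)$ intervals on each of which $W_N$ is a product of at most $2\lambda$ matrices with affine entries.

We finish with Gusfield's halving argument [10]. A sum of two concave functions with at most $k$ linear pieces each has at most $2k$ pieces. A minimum of $w$ such sums has at most $2wk$ pieces. By induction, every entry of a product of at most $2^a$ affine matrices has at most $(2w)^a$ pieces. For $a=\lceil\log_22\lambda\rceil$ this is polynomial in $\lambda$. $\square$

## 4.3 Algorithm

Large quotients in Euclid's algorithm lead to exponentially long products of the following kind.

**Lemma 7**
For fixed $w$, integer $w\times w$ matrices $A,B$ and an integer $\nu\ge1$, the product $A\otimes(A+B)\otimes\cdots\otimes(A+(\nu-1)B)$ can be computed in polynomial time.

*Proof.* An entry is the least cost of a sequence $S_0,\dots,S_\nu$ with prescribed ends, where step $j$ costs $(A+jB)[S_j,S_{j+1}]$. Let $\ell=w^2$. If $\nu<\ell$, we try all sequences.

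Otherwise consider the lexicographically first optimal sequence. Each of its windows $S_j,\dots,S_{j+\ell}$ is the lexicographically first optimal window for its position and its ends. There are $O(1)$ possible windows, and the cost of each is affine in $j$. So we can split $\{0,\dots,\nu-\ell\}$ into $O(1)$ intervals on which all comparisons between window costs have constant outcomes. Within one such interval $J$, a window of our sequence is determined by its ends. At most $\ell$ different windows therefore occur there.

We now use the argument of Morse and Hedlund [16]. Let $f(a)$ be the number of different words $S_j,\dots,S_{j+a}$ with $j\in J$. Then $1\le f(0)\le\dots\le f(\ell)\le\ell$, so $f(a)=f(a+1)$ for some $a<\ell$. For $j\in J$, the word $S_j,\dots,S_{j+a}$ then determines the next letter, and hence the word at position $j+1$. Thus $(S_j)_{j\in J}$ is eventually periodic, with preperiod and period at most $\ell$.

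There are $O(1)$ sequences that have this form on every interval and are arbitrary in the last $\ell$ positions. The cost of each is a sum of $O(1)$ arithmetic series. We take the cheapest one with the prescribed ends. $\square$

*Proof of Theorem 2.* We maintain a modulus $L$, a shift $0\le\alpha<L$ and a matrix function $\Phi$ on $\{0,\dots,L-1\}$. The function is stored as a shortest list of integer intervals on which all its entries are affine. The task is to compute

$$\Phi(x)\otimes\Phi(x+\alpha)\otimes\cdots\otimes\Phi(x+(N-1)\alpha),\tag{12}$$

with arguments taken modulo $L$. Initially $L=p$, $\alpha=p'\bmod p$, $\Phi=W_1$ and $x=0$.

A concave function on an integer interval can be recovered from evaluations, with one binary search for the end of each linear piece. The entries of $W_1$ are concave between the $O(1)$ phases with $\kappa>0$, so this gives the initial list.

- **One iteration.** If $\alpha=0$, compute (12) by repeated squaring and stop. Otherwise we may assume $\alpha\le L/2$, since the reflection $y\mapsto L-1-y$ replaces $\alpha$ by $L-\alpha$.

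  A *run* is a sequence $y,y+\alpha,y+2\alpha,\dots$ that stays below $L$ without reduction. To compute the product along a run, split it according to the list and apply Lemma 7 to each part.

  For $0\le y<\alpha$, let $\Phi'(y)$ be the product along the maximal run from $y$. The point that follows this run is $(y-L)\bmod\alpha$. Put $\omega=\lfloor(x+N\alpha)/L\rfloor$. If $\omega=0$, then (12) is a single run and we are done. Otherwise it consists of an initial run, $\omega-1$ maximal runs starting in $[0,\alpha)$, and a possibly empty final run.

  We compute the two outer factors directly. The middle factor, if nonempty, is an instance of (12) with modulus $\alpha$, shift $(-L)\bmod\alpha$ and function $\Phi'$.

- **The new list.** Cut $[0,\alpha)$ at the residues modulo $\alpha$ of $L$ and of the first points of the intervals in the list of $\Phi$. On each part, the maximal run has constant length, and each of its terms stays in one interval of the list. There $\Phi'$ is a product of affine matrices, so its entries are concave. We can evaluate $\Phi'$ at any point, so binary search finds its linear pieces. A greedy pass then gives a shortest list.

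- **Running time.** The modulus at least halves in each iteration, so there are $O(\log 2p)$ iterations. By induction, the current domain corresponds to an interval of residues modulo $p$, possibly reversed. The current rotation is the first return map of $y\mapsto y+p'$ to this interval. In the original coordinates, $\Phi(y)=W_{n(y)}(y)$, where $n(y)\le p$ is the return time.

  The new return time can change only at the residue of $L$ and at the residues of the points where the old return time changes. After $i$ iterations, the domain therefore splits into at most $i+1$ intervals of constant return time.

  Let $J$ be such an interval, with return time $n$. Its translates $J+jp'$, $0\le j<n$, are disjoint modulo $p$, since an intersection would give an earlier return. By Lemma 6, every list has length polynomial in $U$ and $\log p$. All matrix entries are costs of optimal cuts over time at most $\max(T,pp')$, so they have polynomially many bits. The total time is polynomial in $U$ and the input length. $\square$
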